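# Approximate Calibration of Nonsmooth, Smooth, and Anchored Multilabel SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilabel SVM is a convex upper bound on the separation error, which records whether some irrelevant label scores at least as high as a relevant one. Smoothing this loss is mainly regarded as an aid to optimization. We ask whether it also changes how close the learned ranking comes to the Bayes error. With $m$ labels, the multilabel SVM can exceed the Bayes error by a factor of exactly $m$. Every method that ranks by label marginals also loses a factor linear in $m$. An arbitrarily small amount of smoothing reduces the factor to $\Theta(\sqrt m)$, and the upper bound holds for a broad class of differentiable losses. We then go beyond smoothing. A multiscale top-$k$ version of the loss has factor $O(\log m)$. A simple loss whose threshold depends on the number of relevant labels has factor $2$, which is optimal among symmetric convex losses on $m$ scores.

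**Index Terms.** Multilabel classification, label ranking, calibration, Moreau-Yosida regularization, top-$k$ losses

## 1 Introduction

Most images admit several labels, and a multilabel classifier usually handles them in two steps. It ranks the classes and then cuts the list at a threshold. The second step can return the correct label set only if the first has placed every relevant label above every irrelevant one. We call a failure to do so a *separation error*. The multilabel SVM of Crammer and Singer [2] is the hinge relaxation of this error.

Lapin, Hein, and Schiele [1] introduced a smooth version of that loss. In their experiments on MS COCO, smoothing raised the mean average precision from 63.0% to 71.0% and the subset accuracy from 25.6% to 29.8%. Their calibration analysis covers only single-label losses. This leaves a natural question: *does smoothing make the multilabel SVM a better surrogate for its own error, and by how much?*

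As we will see, neither loss is calibrated for the separation error. We therefore compare losses by their *calibration factor*, the worst-case ratio between the error of a surrogate minimizer and the Bayes error. Table 1 summarizes the answer.

**Table 1.** Calibration factors for the separation error with $m$ labels.

| Method | Lower bound | Upper bound | Statement |
|---|---|---|---|
| Binary relevance (logistic), multilabel softmax, losses calibrated for the rank loss | $\lfloor m/4\rfloor$ | | Prop. 1 |
| Multilabel SVM | $m$ | $m$ | Prop. 2 |
| Log-sum-exp pairwise loss | $2$ | $1+2\sqrt{6m}$ | Props. 3, 7 |
| Smooth multilabel SVM, $0<\gamma\le1$ | $\sqrt m/7-3$ | $1+2\sqrt{6m}$ | Prop. 4 |
| Multiscale SVM (new) | $2$ | $O(\log m)$ | Props. 5, 7 |
| Anchored SVM (new) | $2$ | $2$ | Props. 6, 7 |

The paper proceeds as follows.

- In § 2, we discuss earlier work and the ideas that we borrow.
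- In § 3, we define the error and the losses, two of which are new.
- In § 4, we find the Bayes classifier of the multilabel SVM and state the bounds of Table 1. Each upper bound also covers approximate minimizers.
- In § 5, we show that a dual coordinate update for the anchored SVM is one projection onto the simplex.

## 2 Related Work

**Multilabel ranking losses.** The separation error is the "IsErr" measure of [2]. The projection used to optimize the multilabel SVM was studied in [3], and [1] uses it to define the smooth loss. The log-sum-exp pairwise (LSEP) loss [4] is another smooth relaxation. Su et al. [5] add a fixed threshold to it and observe that the minimizers depend on the joint distribution of the labels. We know of no earlier comparison of these minimizers with the Bayes separation error.

**Consistency and calibration.** Gao and Zhou [6] showed that convex pairwise losses are inconsistent for the rank loss. The Bayes rankings for that loss, and for precision and recall at $k$, sort weighted label marginals [7], [8]. Proposition 1 shows that such rankings can be poor for the separation error. The inconsistency of the multiclass SVM is classical [9], and Proposition 2 extends the description of its minimizers to label sets. That proposition is in the spirit of the embedding framework [10], and its proof uses the level-set decomposition familiar from Lovász extensions.

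**Inconsistent surrogates.** Exact calibration can require far more than $m$ scores, as recently shown for the $F_1$ and Jaccard measures [11]. Struminsky et al. [12] measure inconsistency additively. Ben-David et al. [13] bound the error of convex surrogates in terms of the best margin error of a binary linear classifier. Our guarantees are multiplicative and concern unrestricted classifiers.

**Smoothing and loss design.** Smoothing restores top-$k$ calibration of the one-vs-all SVM [1]. Yang and Koyejo [14] exploit the symmetry of gradients at tied scores, as we do, and Cao et al. [15] construct smooth losses with linear regret bounds. Our multiscale loss uses the top-$k$ averages of [16]. Our anchored loss has the form of the max-hinge loss of Ramaswamy et al. [17]. Its new ingredient is a threshold that moves with the size of the label set.

## 3 Loss Functions for Multilabel Ranking

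**Notation.** There are $m\ge3$ classes, and $[k]=\{1,\dots,k\}$. A *label set* $Y$ is a nonempty proper subset of $[m]$, with complement $\bar Y$. For scores $u\in\mathbb R^m$, we write $\bar u_A$ for the mean of $u$ over $A$, and $\operatorname{osc}u=\max_i u_i-\min_i u_i$. The unit simplex is $\Delta=\{z\ge0:\sum_i z_i\le1\}$, and $t_+=\max\{t,0\}$. Two sets are *incomparable* if neither contains the other.

### 3.1 Performance Metric

Let
$$\delta(Y,u)=\max_{j\in\bar Y}u_j-\min_{y\in Y}u_y .$$
We say that $u$ *separates* $Y$ if $\delta(Y,u)<0$. The **separation error** $\operatorname{err}(Y,u)$ is $0$ in that case and $1$ otherwise. Equivalently, it is the subset zero-one loss when an oracle chooses the threshold.

Ties count as errors. With uniformly random tie breaking, our upper bounds remain valid and our lower bounds change by a factor $1-O(1/m)$ at most.

### 3.2 Established Methods

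All losses below are finite and nonnegative. A loss $L(Y,u)$ is *symmetric* if it is unchanged when the same permutation is applied to $Y$ and $u$. A **ranking loss** is a symmetric loss that is

- convex in $u$;
- invariant under adding a constant to all scores;
- nonincreasing in $u_y$ for $y\in Y$ and nondecreasing in $u_j$ for $j\in\bar Y$.

Every subgradient of a ranking loss has the form
$$g=r(\beta-\alpha),\tag{1}$$
where $r\ge0$, and $\alpha$ and $\beta$ are probability vectors supported on $Y$ and $\bar Y$ respectively. The next three losses are ranking losses.

**Multilabel SVM.** This is $L_{\rm SVM}(Y,u)=(1+\delta(Y,u))_+$.

**Smooth multilabel SVM.** For $\gamma>0$, the loss of [1, § 3.3] can be written as
$$L_\gamma(Y,u)=\max\Big\{r+\langle g,u\rangle-\tfrac\gamma2\|g\|_2^2\;:\;g\text{ as in (1)},\ r\le1\Big\}.$$
The maximizing $g$ is the gradient, which is $1/\gamma$-Lipschitz. By the KKT conditions, it is characterized by the existence of levels $h^+,h^-$ such that
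$$\gamma r\alpha_y=(h^+-u_y)_+,\qquad \gamma r\beta_j=(u_j-h^-)_+,\qquad h^+-h^-\le1,\tag{2}$$
for $y\in Y$ and $j\in\bar Y$, with $h^+-h^-=1$ if $r<1$.

**LSEP.** This is $\log(1+Z)$, where $Z=\sum_{y\in Y,\,j\in\bar Y}e^{u_j-u_y}$.

### 3.3 Proposed Methods

**Multiscale SVM.** We compare groups of labels and ask for a larger margin between larger groups. Fix an integer $b\ge2$, and let $s=\lfloor\log_b m\rfloor+1$ and $\mu_k=(8m)^k$. Define margins by $\tau(1)=0$ and
$$\tau(n+1)-\tau(n)=\mu_k\quad\text{for } b^{k-1}\le n<b^k .$$
The multiscale SVM is the ranking loss $L_{\rm SVM}+H$, where
$$H(Y,u)=\max_{\emptyset\ne A\subseteq Y,\ \emptyset\ne B\subseteq\bar Y}\big(\tau(|A|+|B|)+\bar u_B-\bar u_A\big)_+ .$$
For a singleton $Y$, the term $H$ is a maximum of top-$k$ hinge losses with growing margins. Like $L_{\rm SVM}$, it vanishes at every sufficiently large multiple of a separating score vector.

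**Anchored SVM.** Here we give up shift invariance. Let $\sigma_i=1$ for $i\in Y$ and $\sigma_i=-1$ otherwise, and set
$$\theta_Y=m-2|Y|,\qquad \xi_i(Y,u)=1-\sigma_i(u_i-\theta_Y).$$
For $0\le\gamma<1$, the anchored SVM is
$$L^{\rm anc}_\gamma(Y,u)=\max_{z\in\Delta}\Big\{\langle z,\xi(Y,u)\rangle-\tfrac\gamma2\|z\|_2^2\Big\}.$$
At $\gamma=0$ it equals $\max_i\xi_i(Y,u)_+$. The threshold $\theta_Y$ is needed only in training. At test time, the labels are sorted by score as usual.

## 4 Bayes Optimality and Approximate Calibration

Fix an input $x$ and let $p$ be the conditional distribution of $Y$. Write
$$\operatorname{err}_p(u)=\mathbb E\operatorname{err}(Y,u),\qquad R_p(u)=\mathbb E\,L(Y,u),\qquad \mathcal E_p(u)=R_p(u)-\inf R_p .$$
Averaging the bounds below over $x$ gives the corresponding bounds for a classifier $u=f(x)$. Longer proofs are in the appendix.

**Bayes optimality.** A *chain* is a family of sets that is totally ordered by inclusion.

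**Lemma 1.** *The Bayes error $\eta=\min_u\operatorname{err}_p(u)$ equals one minus the largest probability of a chain of label sets.*

*Proof.* The sets separated by $u$ are upper level sets of $u$, so they form a chain. Conversely, $\sum_{S\in\mathcal C}\mathbf 1_S$ separates every member of a chain $\mathcal C$. ∎

**Definition 1.** The **calibration factor** of $L$ is the smallest $c\in[1,\infty]$ such that $\limsup_n\operatorname{err}_p(u^n)\le c\,\eta$ for every $p$ and every sequence with $\mathcal E_p(u^n)\to0$. It is infinite if no finite $c$ works.

Ordinary calibration means factor $1$.

### 4.1 Marginal Rankings and the Multilabel SVM

For weights $w(k)>0$, define the weighted marginals
$$\pi_i=\sum_{Y\ni i}w(|Y|)\,p(Y).$$
A loss *ranks by marginals* if there are weights such that, for every $p$, some minimizing sequence eventually has $u_i>u_j$ whenever $\pi_i>\pi_j$. Examples are binary relevance with the logistic loss ($w=1$) and the multilabel softmax of [1] ($w(k)=1/k$). So is any loss calibrated for the normalized rank loss, with $w(k)=1/(k(m-k))$ [7].

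**Proposition 1.** *A loss that ranks by marginals has calibration factor at least $\lfloor m/4\rfloor$.*

The multilabel SVM estimates something different. Let $q(S)$ be the probability that $Y$ is incomparable with $S$. Call $S$ **dominant** if $p(S)>q(S)$.

**Proposition 2.** *The dominant sets form a chain, and $\sum_{S\ \mathrm{dominant}}\mathbf 1_S$ minimizes the risk of the multilabel SVM. Every minimizer separates all dominant sets and no set with $p(S)<q(S)$. Moreover,*
$$\operatorname{err}_p(u)\le m\,\eta+\mathcal E_p(u)\quad\text{for all }u,$$
*and the calibration factor is exactly $m$.*

For single-label data, dominance is the familiar condition $p(\{y\})>1/2$. For multilabel data, one rare set that is incomparable with all the others can make the optimal scores constant.

### 4.2 The Effect of Smoothing

A nonsmooth loss can put its whole subgradient on one of many tied labels. A differentiable symmetric loss must treat tied labels on the same side equally, and this is enough to reduce the factor.

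**Proposition 3.** *Let $L$ be a differentiable ranking loss. Suppose that its gradient (1) has $r\le1$ everywhere, and $r\ge1/\kappa$ whenever $\operatorname{err}(Y,u)=1$. Then, for all $p$ and $u$,*
$$\operatorname{err}_p(u)\le\eta+\kappa\sqrt{6m}\,\Big(\eta+\tfrac12\|\nabla R_p(u)\|_1\Big).$$

The proof combines two descent directions. If the gradient of a misranked set is concentrated, repairing one inverted pair helps. If it is spread over many labels, tilting all scores toward the Bayes ranking helps. The two cases balance at $\sqrt m$ labels.

For LSEP we have $r=Z/(1+Z)$, so $\kappa=2$. Its gradient is Lipschitz, hence $\nabla R_p\to0$ along minimizing sequences, and the factor is at most $1+2\sqrt{6m}$. For the smooth SVM we also prove a matching lower bound.

**Proposition 4.** *Let $\gamma>0$ and $\kappa=\max\{1,2\gamma\}$. The smooth multilabel SVM satisfies*
$$\operatorname{err}_p(u)\le\big(1+\kappa\sqrt{6m}\big)\eta+\kappa m\sqrt{3\,\mathcal E_p(u)/\gamma}.$$
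*If $\gamma\le1$, its calibration factor is at least $\sqrt m/7-3$. The factor is therefore $\Theta(\sqrt m)$, uniformly over $0<\gamma\le1$.*

This range includes the value $\gamma=1$ used in [1]. For large $m$, the factor is discontinuous at $\gamma=0$. With $m=1000$, it equals $1000$ without smoothing and is below $79$ for every $0<\gamma\le1/2$. Propositions 1 and 4 also show that the smooth loss is not calibrated for the rank loss when $m$ is large.

### 4.3 Beyond Smoothing

The square root is not a barrier, even within the class of ranking losses.

**Proposition 5.** *The multiscale SVM satisfies*
$$\operatorname{err}_p(u)\le\eta+8b(5s+2)\big(\eta+\mathcal E_p(u)\big).$$

With $b=2$, the factor is $O(\log m)$ and the margins are $m^{O(\log m)}$. For any fixed $\varepsilon>0$, the choice $b=\lceil m^\varepsilon\rceil$ gives factor $O(m^\varepsilon)$ with polynomial margins. The constants are large, so this result is mainly of theoretical interest. Without shift invariance, a much simpler loss is optimal.

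**Proposition 6.** *For $0\le\gamma<1$, the anchored SVM satisfies*
$$\operatorname{err}_p(u)\le2\eta+\frac{\mathcal E_p(u)}{1-\gamma}.$$

**Proposition 7.** *Every symmetric convex loss on $m$ scores has calibration factor at least $2$. With uniformly random tie breaking, the factor is still at least $2-O(1/m)$.*

## 5 Optimization Framework

**SDCA update: anchored SVM.** Consider $\ell_2$-regularized training of $f(x)=W^\top x$ on $N$ examples by stochastic dual coordinate ascent [18], with regularization parameter $\lambda$. Let $a$ be the dual vector of an example $(x,Y)$ with $x\neq0$, and let $\tilde u=W^\top x-\|x\|_2^2a$. As in [1, § 5], the update maximizes
$$-L^*(Y,-\lambda Na)-\tfrac{\lambda N}2\big(\|x\|_2^2\|a\|_2^2+2\langle\tilde u,a\rangle\big)$$
over $a$, with $\tilde u$ held fixed.

The conjugate of the anchored loss is finite exactly at the points $-\sigma\circ z$ with $z\in\Delta$, where $\circ$ is the entrywise product. There it equals $\frac\gamma2\|z\|_2^2-\langle z,\xi(Y,0)\rangle$. Substituting and completing the square gives
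$$a=\frac{\sigma\circ z}{\lambda N},\qquad z=\operatorname{proj}_\Delta\!\left(\frac{\xi(Y,\tilde u)}{\gamma+\|x\|_2^2/(\lambda N)}\right).$$

**Loss computation: multiscale SVM.** On $[m]$, the function $\tau$ is a maximum of $s$ affine functions. For each of them, the maximizations over $A$ and $B$ decouple and can be solved with prefix sums of the sorted scores. The loss and a subgradient therefore cost $O(m\log m)$ arithmetic operations.

## 6 Conclusion

Smoothing changes what the multilabel SVM learns: it lowers the worst-case ratio to the Bayes error from $m$ to $\Theta(\sqrt m)$. The best ratio for a symmetric convex loss on $m$ scores is $2$, and the anchored SVM attains it.

These results concern unrestricted classifiers, and we have run no experiments. With linear classifiers, the anchored loss need not vanish on data that can be ranked perfectly, whereas the multiscale loss does. We have not determined the best factor among ranking losses, which lies between $2$ and $O(\log m)$.

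## Appendix A. Proofs from § 4

In every upper bound, we relabel the classes so that $[1],\dots,[m-1]$ is a chain of maximal probability. The sets outside this chain then have total probability $\eta$. We refer to $[l]$ as *cut $l$*, and call it *broken* if $u$ does not separate it. If $M$ is the total probability of the broken cuts, then
$$\operatorname{err}_p(u)\le\eta+M.\tag{3}$$

Given a subgradient $g$ as in (1), the *gain* of a vector $\varphi$ is
$$-\langle g,\varphi\rangle=r\big(\langle\alpha,\varphi\rangle-\langle\beta,\varphi\rangle\big).$$
Its absolute value is at most $r\operatorname{osc}\varphi$.

**Lemma 2.** *Let $g$ be a subgradient at $u$ of a ranking loss $L(Y,\cdot)$, and let $u_i<u_j$.*

*(a) If $i$ and $j$ are both in $Y$ or both in $\bar Y$, then $g_i\le g_j$.*

*(b) If $Y$ is a cut and $i<j$, then $e_i-e_j$ has nonnegative gain.*

*If $L$ is differentiable, both statements also hold when $u_i=u_j$.*

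*Proof.* In (a), swapping $u_i$ and $u_j$ leaves the loss unchanged. The subgradient inequality then gives $(g_i-g_j)(u_j-u_i)\le0$. If $u_i=u_j$ and $L$ is differentiable, symmetry gives $g_i=g_j$. In (b), the only case not covered by (a) is $i\in Y$ and $j\in\bar Y$, where $g_i\le0\le g_j$. ∎

### A.1 Proof of Proposition 1

Let $n=\lfloor m/4\rfloor$, and assume $n\ge1$. Put $K=\{n,n+2,\dots,3n-2\}$, and choose $k\in K$ with the largest weight $w(k)$. Since $n\le k\le m-n$, there is a set $T$ of size $k$ that contains $l+1$ but not $l$ for every $l\in K$.

Give weight $1$ to each $[l]$ with $l\in K$, give weight $1+\varepsilon$ to $T$, and normalize. For $l\in K$, only $[l]$ and $T$ distinguish the labels $l$ and $l+1$. Thus $\pi_{l+1}-\pi_l$ is a positive multiple of $(1+\varepsilon)w(k)-w(l)>0$.

A ranking by marginals therefore fails on all $n$ sets $[l]$, while the order $1,\dots,m$ fails only on $T$. Let $\varepsilon\to0$. ∎

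### A.2 Proof of Proposition 2

For a label set $S$, let $d_S=(-\delta(S,u))_+$. This is the length of the interval of thresholds $t$ for which $\{i:u_i>t\}=S$.

The level set $\{i:u_i>t\}$ is incomparable with $Y$ exactly when $\min_Yu\le t<\max_{\bar Y}u$. Hence $\delta(Y,u)_+$ is the sum of $d_S$ over all $S$ incomparable with $Y$. Since $(1+\delta)_+=1+\delta_+-\min\{1,(-\delta)_+\}$, taking expectations gives
$$R_p(u)=1+\sum_S\big(q(S)\,d_S-p(S)\min\{1,d_S\}\big).\tag{4}$$
The summand for $S$ is at least $-(p(S)-q(S))_+$.

Two incomparable dominant sets $S,T$ would satisfy $p(S)>q(S)\ge p(T)>q(T)\ge p(S)$, which is impossible. So the dominant sets form a chain. The sum of their indicators has $d_S=1$ on this chain and $d_S=0$ elsewhere, and it attains the lower bound in every summand.

Every minimizer must therefore attain all these bounds. This forces $d_S\ge1$ when $p(S)>q(S)$, and $d_S=0$ when $p(S)<q(S)$.

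A broken cut has $d_{[l]}=0$, and every cut has $q([l])\le\eta$. By (4),
$$\mathcal E_p(u)\ge\sum_{l\text{ broken}}\big(p([l])-q([l])\big)_+\ge M-(m-1)\eta .$$
Together with (3), this is the upper bound.

For the lower bound, give weight $1$ to each of $[1],\dots,[m-1]$ and weight $1+\varepsilon$ to $\{m\}$, where $0<\varepsilon<1$. The set $\{m\}$ is incomparable with every cut. Any other label set $S$ that is not a cut has $p(S)=0$ and is incomparable with the cut of the same size. Thus $p(S)<q(S)$ for every label set $S$, and all minimizers are constant.

Their error is $1$, or at least $1-1/m$ with random tie breaking. Since $\eta\le(1+\varepsilon)/(m+\varepsilon)$, letting $\varepsilon\to0$ finishes the proof. ∎

### A.3 Proof of Proposition 3

**Choosing inverted pairs.** For a cut $l$, let $i(l)$ be the smallest index that minimizes $u$ on $[l]$. Let $j(l)$ be the largest index that maximizes $u$ outside $[l]$. Both are nondecreasing in $l$, and $l$ is broken exactly when $u_{i(l)}\le u_{j(l)}$.

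Split the increasing sequence of broken cuts into *runs*. Each time, remove the longest initial segment on which $i(\cdot)$ is constant or $j(\cdot)$ is constant. To a run with first cut $l$ and last cut $l'$, assign the pair $(i,j)=(i(l),j(l'))$.

This pair equals $(i(l'),j(l'))$ or $(i(l),j(l))$, so $i<j$ and $u_i\le u_j$. Every cut $t$ of the run satisfies
$$i\le t<j,\qquad\text{and}\qquad i=i(t)\ \text{ or }\ j=j(t).\tag{5}$$

By maximality, both $i(\cdot)$ and $j(\cdot)$ increase strictly from the first cut of one run to the first cut of the next. Hence a label is the first entry of at most one pair. It is the second entry of at most two pairs, because the second entries of runs two or more apart are distinct. Let $\psi$ be the sum of $e_i-e_j$ over the runs. Its entries lie in $[-2,1]$.

**The descent direction.** Put $\varphi_i=\psi_i-3i/m$, so that $\operatorname{osc}\varphi\le6$. On every cut, each pair in $\psi$ has nonnegative gain by Lemma 2(b). The linear term also has nonnegative gain.

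Now let $t$ be a broken cut with gradient $r(\beta-\alpha)$, and let
$$\omega=\min\{\|\alpha\|_\infty,\|\beta\|_\infty\}.$$
By Lemma 2(a), $\alpha$ is largest at $i(t)$ and $\beta$ is largest at $j(t)$. By (5), the pair of the run containing $t$ has gain $r(\alpha_i+\beta_j)\ge r\omega$.

The gain of the linear term is
$$\frac{3r}m\Big(\sum_{i\le t}\alpha_i\big(t+\tfrac12-i\big)+\sum_{j>t}\beta_j\big(j-t-\tfrac12\big)\Big).$$
A distribution on $\{\frac12,\frac32,\dots\}$ with atoms at most $\omega$ has mean at least $1/(2\omega)$. Indeed, spreading each atom over the unit interval around it preserves the mean and gives a density on $[0,\infty)$ bounded by $\omega$. This applies to at least one of the two sums. The total gain on a broken cut is therefore at least
$$r\Big(\omega+\frac3{2m\omega}\Big)\ge\frac1\kappa\sqrt{\frac6m}.$$

**Summing over label sets.** On a set outside the chain, the gain is at least $-6$. The entries of $\nabla R_p(u)$ sum to zero, so
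$$\frac M\kappa\sqrt{\frac6m}-6\eta\le-\langle\nabla R_p(u),\varphi\rangle\le3\|\nabla R_p(u)\|_1 .$$
Rearranging and applying (3) proves the claim. ∎

### A.4 Proof of Proposition 4

**Upper bound.** Suppose that $u_y\le u_j$ for some $y\in Y$ and $j\in\bar Y$. If $r<1$, then (2) gives
$$2\gamma r\ge(h^+-u_y)+(u_j-h^-)\ge1 .$$
Thus $r\ge1/\kappa$ in all cases. Since $R_p$ is $1/\gamma$-smooth,
$$\|\nabla R_p(u)\|_1^2\le m\|\nabla R_p(u)\|_2^2\le2m\,\mathcal E_p(u)/\gamma .$$
Now apply Proposition 3.

**Lower bound: scores and sets.** The claim is trivial for $m<81$. Otherwise let $n=\lfloor\sqrt m\rfloor-2\ge7$ and $a=\gamma/n$. Since $n^2+3n\le m$, we can divide the labels and define scores $u$ as follows:

- blocks $B_0,\dots,B_{n+1}$ of $n$ labels each, with score $-ta$ on $B_t$;
- single labels $z_2,\dots,z_n$, with score $-(t-1)a$ at $z_t$;
- all remaining labels, with score $-(n+2)a$.

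Consider the chain
$$S_t=B_0\cup\dots\cup B_t\cup\{z_k:2\le k<t\},\qquad t=0,\dots,n.$$
For $t\ge2$, the label $z_t\notin S_t$ scores above $B_t\subseteq S_t$. We construct a distribution for which $u$ is optimal.

**Gradients.** For each of the following sets, we verify (2) with $r=1$.

For $S_t$, take $h^+=-(t-1)a$, which makes $\alpha$ uniform on $B_t$. Choose $h^-$ so that $\sum_{j\notin S_t}(u_j-h^-)_+=\gamma$. At the level $-(t+2)a$, the block $B_{t+1}$ alone contributes $\gamma$. Hence $h^-\ge-(t+2)a$ and $h^+-h^-\le3a\le1$.

Outside $B_{t+1}$, the vector $\beta$ can be positive only at $z_t,z_{t+1},z_{t+2}$, where these exist. Its values there are at most $3/n$, $2/n$ and $1/n$. So $\beta$ puts a mass $\rho_t\ge1-6/n>0$ on $B_{t+1}$, spread uniformly.

For $B_{n+1}$, take $h^+=-na$ and $h^-=-a$. For $\{z_t\}$, take $h^+=u_{z_t}+\gamma$ and $h^-=-a$, so that $h^+-h^-\le\gamma\le1$. In both cases, $\alpha$ is uniform on the set itself and $\beta$ is uniform on $B_0$.

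**The distribution.** Let $w_0=1$ and $w_{t+1}=\rho_tw_t$. Give weight $w_t$ to $S_t$ and weight $w_{n+1}$ to $B_{n+1}$. Give $\{z_k\}$ the weight $\sum_{t\le n}w_t\beta^{(t)}_{z_k}$, where $\beta^{(t)}$ is the vector $\beta$ of $S_t$.

By construction, the weighted sum of the gradients vanishes outside $B_0$. It is constant on $B_0$ and its entries sum to zero, so it vanishes there too. The equation on $B_0$ says that the sets other than the $S_t$ have total weight $w_0=1$.

Let $p$ be these weights divided by their sum $Q$. Then $u$ minimizes $R_p$, and $\eta\le1/Q$.

**Every minimizer fails.** Let $u'$ be any minimizer. The nonnegative quantities
$$L_\gamma(Y,u')-L_\gamma(Y,u)-\langle\nabla L_\gamma(Y,u),u'-u\rangle$$
have expectation zero, so they vanish on the support of $p$. For such $Y$, the vector $\nabla L_\gamma(Y,u)$ is a subgradient at $u'$, and hence the gradient there.

For $2\le t\le n$ and $y\in B_t$, the gradient of $S_{t-1}$ has $\beta_{z_t}>\beta_y>0$. By (2), $u'_{z_t}>u'_y$, so $u'$ strictly misranks $S_t$. Therefore
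$$Q\operatorname{err}_p(u')\ge\sum_{t=2}^n\Big(1-\frac6n\Big)^t\ge\frac n6\Big(1-\frac{12}n-e^{-6}\Big)\ge\frac n7-2\ge\frac{\sqrt m}7-3 .$$
∎

### A.5 Proof of Proposition 5

We construct a small perturbation of $u$ that lowers the loss on every broken cut and raises it on no cut. It has one part for small inversions and one for large inversions.

**Cells.** For $k=1,\dots,s+1$, sort the labels by $u$ and split the list at every gap larger than $\mu_k/4$. Call the pieces *$k$-cells*. These partitions become coarser as $k$ grows.

On each $k$-cell $P$, give the label with the $t$-th smallest *index* the value
$$\frac{(|P|+1)/2-t}{|P|}.$$
This defines a vector $\chi_k$ with oscillation at most $1$. Within a cell, $\chi_k$ decreases with the index and sums to zero. Put $\chi=\sum_{k=2}^{s+1}\chi_k$, so that $\operatorname{osc}\chi\le s$.

**A matching.** Call a cut $l$ *severe* if $\delta([l],u)>3/2$. For such $l$, let
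$$I_l=\Big\{i\le l:u_i\le\min_{i'\le l}u_{i'}+\tfrac12\Big\},\qquad J_l=\Big\{j>l:u_j\ge\max_{j'>l}u_{j'}-\tfrac12\Big\}.$$
No label $x$ lies in both some $I_l$ and some $J_{l'}$. Otherwise $l'<x\le l$, and
$$u_x\ge\max_{j>l}u_j-\tfrac12>\min_{i\le l}u_i+1\ge u_x+\tfrac12 .$$

The union of the edge sets $I_l\times J_l$ is therefore a bipartite graph. Take a maximal matching, and let $\psi$ be the sum of $e_i-e_j$ over its edges. Every edge $(i,j)$ of the graph has a matched endpoint, and so
$$i<j,\qquad u_j-u_i>\tfrac12,\qquad\psi_i-\psi_j\ge1.\tag{6}$$

**The perturbation.** Let
$$\varphi=\chi+(2s+1)\psi,\qquad\varepsilon=\frac1{10s+4},\qquad v=u+\varepsilon\varphi .$$
Since $\operatorname{osc}\varphi\le5s+2$, every score difference changes by at most $1/2$ from $u$ to $v$.

All gains below are taken at $v$. For each of $L_{\rm SVM}$ and $H$, we use the zero subgradient if the term vanishes, and the gradient of a maximizing affine piece otherwise. We claim that **the total gain of $\varphi$ is nonnegative on every cut, and at least $1/(4b)$ on every cut broken by $u$.**

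By (6), matched pairs have $v_i<v_j$. Lemma 2(b) then shows that $\psi$ has nonnegative gain for both terms on every cut.

**Severe cuts.** The term $L_{\rm SVM}$ is positive at $v$, and its maximizing pair lies in $I_l\times J_l$. By (6), $(2s+1)\psi$ gains at least $2s+1$. The vector $\chi$ loses at most $s$ in each of the two terms. The total gain is at least $1$.

**Other cuts: the term $L_{\rm SVM}$.** Now let $Y=[l]$ not be severe, so that $\delta(Y,v)\le2$. If the term is positive, the two labels in its maximizing pair have $u$-scores within $5/2\le\mu_1/4$ of each other. They share a cell at every level, so $\chi$ has nonnegative gain.

**Other cuts: the term $H$.** If the cut is broken by $u$, then $H(Y,v)\ge\tau(2)-\frac12>0$. It therefore suffices to show that $\chi$ gains at least $1/(4b)$ whenever $H(Y,v)>0$.

Let $(A,B)$ be a maximizer. Put $C=A\cup B$ and $n=|C|$, and choose $k\le s$ with $b^{k-1}\le n<b^k$. Adding a label increases $\tau$ by $\mu_k$, and removing one decreases it by at most $\mu_k$. Optimality of $B$ thus gives
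$$v_x\le\bar v_B-(|B|+1)\mu_k\quad(x\in\bar Y\setminus B),\qquad v_x\ge\bar v_B-(|B|-1)\mu_k\quad(x\in B).\tag{7}$$
The second inequality is trivial if $|B|=1$. The mirrored inequalities hold for $A$. We deduce three facts.

*(i) $C$ is a union of $k$-cells.* By (7), the $v$-score of a label in $\bar Y\setminus B$ is at least $2\mu_k$ below every score in $B$. Since $\delta(Y,v)\le2$, it is at least $2\mu_k-2$ below every score in $A$. The mirrored statement holds for $Y\setminus A$. In $u$, every label outside $C$ is therefore at distance at least $2\mu_k-5/2>\mu_k/4$ from every label in $C$.

*(ii) $C$ lies in a single $(k+1)$-cell $P$.* Positivity of $H$ gives $\bar v_A-\bar v_B\le\tau(n)\le(n-1)\mu_k$. By (7), its mirror image, and $\delta(Y,v)\le2$, the $v$-scores on $C$ span at most $(2n-3)\mu_k+4$. The $u$-scores thus span at most $2m\mu_k=\mu_{k+1}/4$.

*(iii) $|P|<2b^k$.* Otherwise $\tau(|P|)\ge(|P|-b^k)\mu_{k+1}\ge|P|\mu_{k+1}/2$. The $u$-scores on $P$ span at most $|P|\mu_{k+1}/4$. So the pair $(P\cap Y,P\cap\bar Y)$ has value at least
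$$\tfrac14|P|\mu_{k+1}-\tfrac12\ge8m\mu_k-\tfrac12 .$$
The value of $(A,B)$ is at most $m\mu_k+2$, which contradicts optimality.

We now add up the gains of the vectors $\chi_t$.

- For $t\le k$, fact (i) shows that $A$ is a union of initial segments of $t$-cells, in index order, and $B$ is a union of final segments. So $\chi_t$ has nonnegative mean on $A$ and nonpositive mean on $B$.
- For $t>k$, the set $C$ lies in one cell, in which all of $A$ precedes all of $B$. The mean positions of $A$ and $B$ in that cell differ by at least $n/2$, so the gain is positive.
- For $t=k+1$ in particular, the gain is at least $n/(2|P|)\ge1/(4b)$ by (iii).

This proves the claim.

**Summing over label sets.** By convexity, $L(Y,u)-L(Y,v)$ is at least $\varepsilon$ times the gain at $v$. On sets outside the chain, this quantity is at least $-2\varepsilon\operatorname{osc}\varphi\ge-1$. Hence
$$\mathcal E_p(u)\ge R_p(u)-R_p(v)\ge\frac{\varepsilon M}{4b}-\eta .$$
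Since $4b/\varepsilon=8b(5s+2)$, the result follows from (3). ∎

### A.6 Proof of Proposition 6

Assume first that $0<\gamma<1$. The vector $u^*_i=m+1-2i$ satisfies $\xi([l],u^*)\le0$ for all cuts at once. Obtain $v$ by moving each $u_i$ toward $u^*_i$ by $\min\{1-\gamma,|u^*_i-u_i|\}$. On any label set, the loss rises by at most $1-\gamma$.

Let $Y$ be a cut, and let $z$ attain the maximum that defines $L^{\rm anc}_\gamma(Y,v)$. If $z_i>0$, then $\xi_i(Y,v)>0\ge\xi_i(Y,u^*)$. Coordinate $i$ has therefore made a full step in the direction that decreases $\xi_i$, so $\xi_i(Y,u)=\xi_i(Y,v)+1-\gamma$. Using the same $z$ at $u$ gives
$$L^{\rm anc}_\gamma(Y,u)\ge L^{\rm anc}_\gamma(Y,v)+(1-\gamma)\sum_i z_i .$$

If the cut is broken, there are $y\in Y$ and $j\in\bar Y$ with
$$\xi_y(Y,u)+\xi_j(Y,u)=2+u_j-u_y\ge2 .$$
Hence $\max_i\xi_i(Y,v)\ge\gamma$. This forces $\sum_iz_i=1$, since otherwise $z_i=\xi_i(Y,v)_+/\gamma$ for all $i$, and one of these is at least $1$.

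Taking expectations gives $\mathcal E_p(u)\ge(1-\gamma)(M-\eta)$, and (3) yields the bound. The case $\gamma=0$ follows by a limit, because $|L^{\rm anc}_\gamma-L^{\rm anc}_0|\le\gamma/2$. ∎

### A.7 Proof of Proposition 7

Let $p(\{1\})=p(\{2\})=1/2$, so that $\eta=1/2$. By symmetry and convexity, replacing $u_1$ and $u_2$ by their mean does not increase the risk. Some minimizing sequence therefore has $u_1=u_2$ throughout, and its error is $1$.

For random tie breaking, let $m\ge6$ and $k=\lfloor m/2\rfloor$. Spread total weight $1$ uniformly over the $k$-sets that meet $[k]$ in exactly one label. Give $[k]$ the weight
$$w=\frac{k-1}{m-k}-\frac1k=1-O(1/m),$$
and normalize. All labels then have the same marginal probability, and $\eta\le1/(1+w)$.

Take any $u$, and let $t$ be the mean of its entries. Average a subgradient of $L([k],\cdot)$ at $t\mathbf 1$ over the permutations that preserve $[k]$. By symmetry, this gives constants $c_0,c_1$ such that $c_0\mathbf 1+c_1\mathbf 1_Y$ is a subgradient of $L(Y,\cdot)$ at $t\mathbf 1$ for every $k$-set $Y$.

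Since the marginals are equal, the expectation of this subgradient is a multiple of $\mathbf 1$. It is orthogonal to $u-t\mathbf 1$, so $R_p(u)\ge R_p(t\mathbf 1)$. Some minimizing sequence thus consists of constant vectors. With random tie breaking, their error is $1-1/\binom mk$, and the ratio to $\eta$ is at least
$$(1+w)\Big(1-1/\tbinom mk\Big)=2-O(1/m).$$
∎
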